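# A Short Proof for Deletion-Robust k-Center Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust coreset for metric $k$-center clustering is a subset of the $n$ input points that still contains good centers after any $z$ points are removed. Li, Wang, and Mathioudakis (CIKM 2024) build such a coreset of size $O(kz)$ in $O(nk)$ time. From it they recover, in $O(kz)$ time, centers whose cost is at most four times the optimum before deletion. We give a self-contained proof of these bounds with no balls, radius threshold, or case analysis. It rests on one observation: the nearest surviving point to a center is among its $z+1$ nearest points. Separately, we show that $O(nkz)$ construction time and recovery time polynomial in $k$ and $z$ suffice for factor 2, and that $k(z+1)$ points are necessary in the worst case for every finite factor.

**CCS Concepts:** Theory of computation → Approximation algorithms analysis.

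**Keywords:** k-center clustering, deletion robustness, coreset, nearest neighbors

## 1 Introduction

Given $n$ points in a metric space, the $k$-center problem asks for $k$ centers that minimize the largest distance from a point to its nearest center. The greedy algorithm of Gonzalez [4], known as GMM, approximates the optimum within a factor of 2 in $O(nk)$ time.

Li, Wang, and Mathioudakis [9] introduced a deletion-robust version with two phases. First, an algorithm stores a small subset of the data, the *coreset*. Then an adversary, who may inspect the coreset, deletes $z$ points, and the algorithm must choose centers from what is left of the coreset. Their main result is a 4-approximation with coreset size $O(kz)$, construction time $O(nk)$, and recovery time $O(kz)$. This paper simplifies its proof.

**Related Work.** The only earlier proof we know is the one in [9]. It covers the data by balls around the GMM centers, stores up to $z+1$ points per ball, and bounds the diameter of each ball. It then distinguishes balls in which a stored point survives from balls in which none does, and shows that the latter were deleted entirely.

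Our ingredients have precedents. Kumar and Raichel [8] reinforce GMM centers with their nearest neighbors, which gives the same set that we store. They analyze it for a fault-tolerant objective, in which each point pays the distance to its $\ell$-th nearest center. It is also a standard fact that moving centers to their nearest points in the set being clustered at most doubles the cost; see, e.g., Guha et al. [5].

Section 4 uses repeated runs of GMM. This construction is due to Abbar et al. [1], who build on the peeling method of Agarwal, Har-Peled, and Yu [2]. Jiang, Krauthgamer, and Sapir [7] apply it to $k$-center with outliers. The recent fault-tolerant coresets of Prabhu, Schwiegelshohn, and Shyam [10] address a different model, in which entries of a weighted summary are corrupted.

**Our Contributions.** We prove the guarantees of [9, Theorems 3.1 and 3.2] by moving every center to its nearest surviving point. The original proof is already short, and our gain is in its structure. The radius, the ball cover, the distinction between small and large balls, and the case of an exhausted ball all disappear. One inequality accounts for the deletions, and it holds point by point for any initial centers. The rest is Gonzalez's pigeonhole argument, which [9] cites and we write out. The only result used without proof is linear-time selection [3], and it affects only the running time.

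Our algorithm stores nearest points where the original stores arbitrary points of a ball. Remark 3.3 covers the original choice as well. Section 4, which the main proof does not need, answers the question raised in [9] about improving the factor and the size.

## 2 Preliminaries

Let $(X,d)$ be a metric space with $n$ points, and let $1\le k\le n$ and $1\le z<n$. Write $d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$. As in [9], the benchmark is the optimum before deletion:

$$\mathtt{OPT}=\min_{S\subseteq X,\ |S|\le k}\ \max_{x\in X}d(x,S).$$

For a deletion set $D\subseteq X$, we call the points of $X\setminus D$ *survivors* and put $c_D(S)=\max_{x\in X\setminus D}d(x,S)$. Evaluating a distance, marking a point, and reading a mark each take constant time.

GMM starts with any $x_1\in X$. For $i=2,\dots,k$, it chooses a point $x_i$ farthest from $S_{i-1}=\{x_1,\dots,x_{i-1}\}$, and it outputs $S=S_k$. Maintaining each point's distance to the chosen set gives running time $O(nk)$.

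**Definition 2.1 ($(\alpha,z)$-Robust Coreset [9]).** We call $C\subseteq X$ an *$(\alpha,z)$-robust coreset* if, for every $D\subseteq X$ of size $z$, some set $S'\subseteq C\setminus D$ of at most $k$ points satisfies $c_D(S')\le\alpha\cdot\mathtt{OPT}$.

## 3 Algorithm

**Phase 1 (NearestCoreset).** We store the $z+1$ points nearest to each GMM center, counting the center itself.

> **Algorithm 1: NearestCoreset**
>
> 1. Run GMM on $X$ to obtain $S=\{x_1,\dots,x_k\}$.
> 2. For each $i$, let $C_i$ consist of the $z+1$ points of $X$ nearest to $x_i$, with ties broken arbitrarily.
> 3. Return $C=\bigcup_i C_i$, padded with arbitrary points to size $\min\{k+z,n\}$ if it is smaller.

**Phase 2 (NearestSolution).** We replace each center by its nearest stored survivor.

> **Algorithm 2: NearestSolution**
>
> 1. For each $i$, let $x_i'$ be a point of $C_i\setminus D$ nearest to $x_i$.
> 2. Return $T=\{x_1',\dots,x_k'\}$, padded from $C\setminus D$ to a set $S'$ of size $\min\{k,n-z\}$.

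The padding serves only to return exactly $k$ centers whenever $k$ points survive.

**Theoretical Analysis.** The approximation bound follows from the two displays below.

**Theorem 3.1.** *In $O(nk)$ time, Algorithm 1 computes a $(4,z)$-robust coreset with at most $k(z+1)$ points.*

*Proof.* Fix $D$ with $|D|\le z$. Since $|C_i|>|D|$, the point $x_i'$ exists. No point outside $C_i$ is closer to $x_i$ than a point inside, so $x_i'$ is nearest to $x_i$ among *all* survivors.

Let $x$ be a survivor and let $x_i$ be its nearest center in $S$. Then $d(x_i,x_i')\le d(x_i,x)$, and so

$$d(x,T)\le d(x,x_i)+d(x_i,x_i')\le 2\,d(x,S). \tag{1}$$

Now, following Gonzalez, put $x_{k+1}=x$. Two terms $x_a,x_b$ of $x_1,\dots,x_{k+1}$, with $a<b$, lie within $\mathtt{OPT}$ of the same optimal center. Hence

$$d(x,S)\le d(x,S_{b-1})\le d(x_b,S_{b-1})\le d(x_b,x_a)\le 2\cdot\mathtt{OPT}. \tag{2}$$

The second inequality is the greedy rule, or an identity when $b=k+1$. Together, (1) and (2) give $c_D(T)\le4\cdot\mathtt{OPT}$.

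The size bound holds because $|C_i|=z+1$ and $k+z\le k(z+1)$. GMM takes $O(nk)$ time, and each $C_i$ takes $O(n)$ time, since the $m$ smallest of $n$ numbers can be selected in $O(n)$ time for any $m$ [3]. □

**Theorem 3.2.** *For every $D$ with $|D|\le z$, Algorithm 2 takes $O(kz)$ time and returns $S'\subseteq C\setminus D$ with $c_D(S')\le4\cdot\mathtt{OPT}$. If $n\ge k+z$, then $|S'|=k$.*

*Proof.* Padding is possible because $|C\setminus D|\ge\min\{k,n-z\}$, and it cannot increase the cost of $T$. The algorithm marks $D$ and scans each $C_i$ and $C$ once. □

This completes the proof of the main result. Note that (1) does not depend on how $S$ was chosen. For example, summing it over the survivors turns any $\beta$-approximate $k$-median solution into a deletion-robust $2\beta$-approximation, measured against the optimum before deletion.

**Remark 3.3 (The original algorithms).** The algorithms of [9] use the balls $B_i=\{x\in X:d(x,x_i)\le r\}$, where $r=\max_{x\in X}d(x,S)$. They store an arbitrary $C_i\subseteq B_i$ of size $\min\{|B_i|,z+1\}$ containing $x_i$, and later select a survivor from every $C_i$ that has one. Direct scans implement the two phases in $O(nk)$ and $O(kz)$ time.

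The two cases of the original proof merge into one count. Any survivor $x$ lies in some $B_i$, and for this $i$,

$$|B_i\cap D|<\min\{|B_i|,z+1\}=|C_i|.$$

So a point of $C_i$ is selected, and it is within $2r$ of $x$. Since (2) holds for every $x\in X$, we have $2r\le4\cdot\mathtt{OPT}$.

To return *exactly* $k$ centers, the original coreset also needs the padding of Algorithm 1. With three equidistant points, $k=2$, and $z=1$, it may consist of $x_1$ and $x_2$ alone.

## 4 Improving the Factor and the Size

The authors of [9] ask how far the factor can be lowered toward 2 and the size toward $k+z$. We show that the factor can reach 2 at the price of more time, and that the size cannot be lowered.

**Approximation Factor.** Here we can use the stronger benchmark

$$\mathtt{OPT}_D=\min_{S\subseteq X,\ |S|\le k}c_D(S)\le\mathtt{OPT}.$$

Assume $n\ge k(z+1)$, since otherwise all of $X$ fits in the coreset. As in [1], run GMM $z+1$ times, each time on the points not chosen by earlier runs. Let $C$ consist of the $k(z+1)$ chosen points, and record the order of each run. Recovery uses the threshold method of Hochbaum and Shmoys [6], started from a prefix of one run.

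**Theorem 4.1.** *For $n\ge k(z+1)$, this set $C$ is computed in $O(nkz)$ time. Given any $D$ with $|D|\le z$, one can find $S'\subseteq C\setminus D$ with $|S'|\le k$ and $c_D(S')\le2\cdot\mathtt{OPT}_D$, in time polynomial in $k$ and $z$ and without access to $X\setminus C$. In particular, $C$ is a $(2,z)$-robust coreset.*

*Proof.* Each run takes $O(nk)$ time. The runs are disjoint, so one of them, say $y_1,\dots,y_k$, avoids $D$.

Call a set *$t$-separated* if its distinct points are more than $t$ apart. Let $P(t)$ be the longest $t$-separated prefix of $y_1,\dots,y_k$. Extend it greedily to a maximal $t$-separated subset $M(t)$ of $C\setminus D$. Among the distances between points of $C$, including 0, choose the least $t$ with $|M(t)|\le k$, and return $S'=M(t)$. This takes time polynomial in $|C|$.

Among any $k+1$ survivors, two share a center in a solution attaining $\mathtt{OPT}_D$, so they are within $2\cdot\mathtt{OPT}_D$ of each other. Let $t_0$ be the largest candidate distance not exceeding $2\cdot\mathtt{OPT}_D$. The points of $M(t_0)$ are more than $2\cdot\mathtt{OPT}_D$ apart, so $|M(t_0)|\le k$. Thus $t$ exists and $t\le2\cdot\mathtt{OPT}_D$.

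By maximality, every survivor in $C$ is within $t$ of $S'$. A survivor $x\notin C$ was available at every step of every run. Write $P=P(t)=\{y_1,\dots,y_p\}\subseteq S'$.

- If $p<k$, the greedy rule and the choice of $P$ give $d(x,P)\le d(y_{p+1},P)\le t$.
- If $p=k$, put $y_{k+1}=x$ and take $a<b$ with $d(y_a,y_b)\le2\cdot\mathtt{OPT}_D$. The chain (2), applied to this run, gives $d(x,P)\le d(y_b,y_a)$.

In both cases, $d(x,S')\le2\cdot\mathtt{OPT}_D$. □

**Coreset Size.** Well-separated groups give a matching lower bound. A similar instance appears in [7] for clustering with outliers.

**Theorem 4.2.** *For all $k,z\ge1$, $\alpha\ge1$, and $n\ge k(z+1)$, there is a set of $n$ points on the real line for which every $(\alpha,z)$-robust coreset has at least $k(z+1)$ points.*

*Proof.* Take $k$ groups of at least $z+1$ points each. Place each group in an interval of length 1, with gaps greater than $\alpha$ between the intervals. Then $\mathtt{OPT}\le1$.

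Suppose that $C$ contains at most $z$ points of some group. Delete $z$ points of that group, including all those in $C$. Some point of the group survives, and its distance to $C\setminus D$ exceeds $\alpha\ge\alpha\cdot\mathtt{OPT}$. A robust coreset must therefore contain at least $z+1$ points of every group. □

## 5 Conclusion

The 4-approximation for deletion-robust $k$-center is a product of two factors of 2. One comes from GMM, and the other from moving each center to its nearest survivor, which requires storing only $z+1$ points per center. The resulting size $k(z+1)$ is optimal in the worst case. Factor 2 is attainable at the same size with $O(nkz)$ construction time and polynomial recovery time. We leave open whether a factor below 4 is possible with $O(nk)$ construction time and $O(kz)$ recovery time.

## References

[1] S. Abbar, S. Amer-Yahia, P. Indyk, S. Mahabadi, and K. R. Varadarajan. 2013. Diverse Near Neighbor Problem. In *SoCG '13*, 207–214.

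[2] P. K. Agarwal, S. Har-Peled, and H. Yu. 2008. Robust Shape Fitting via Peeling and Grating Coresets. *Discrete Comput. Geom.* 39, 38–58.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. 1973. Time Bounds for Selection. *J. Comput. Syst. Sci.* 7(4), 448–461.

[4] T. F. Gonzalez. 1985. Clustering to Minimize the Maximum Intercluster Distance. *Theor. Comput. Sci.* 38, 293–306.

[5] S. Guha, A. Meyerson, N. Mishra, R. Motwani, and L. O'Callaghan. 2003. Clustering Data Streams: Theory and Practice. *IEEE Trans. Knowl. Data Eng.* 15(3), 515–528.

[6] D. S. Hochbaum and D. B. Shmoys. 1985. A Best Possible Heuristic for the k-Center Problem. *Math. Oper. Res.* 10(2), 180–184.

[7] S. H.-C. Jiang, R. Krauthgamer, and S. Sapir. 2024. Moderate Dimension Reduction for k-Center Clustering. In *SoCG '24*. arXiv:2312.01391.

[8] N. Kumar and B. Raichel. 2013. Fault Tolerant Clustering Revisited. arXiv:1307.2520.

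[9] R. Li, Y. Wang, and M. Mathioudakis. 2024. Coresets for Deletion-Robust k-Center Clustering. In *CIKM '24*. https://doi.org/10.1145/3627673.3679890

[10] M. Prabhu, C. Schwiegelshohn, and S. Shyam. 2026. Fault Tolerant Coresets. arXiv:2611.17574.
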